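# Almost sure fluctuations of the integrated square error of linear regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated square error (ISE) of a general linear estimator of a regression function. The errors are martingale differences with nonrandom conditional variances and dominated conditional tails, the bandwidth varies regularly with index $-a$, $0<a<1$, and the weights obey three size conditions. Under two tail conditions, we prove that the standardized ISE has the same almost sure upper and lower limits as a Gaussian sequence, for a class of functionals built from maxima, minima, averages and Lipschitz maps. The weights at different sample sizes may be unrelated, and in this generality a strong invariance principle is false. For bandwidth $n^{-a}$ and i.i.d. errors of finite variance, the result holds with accuracy $o(1)$ for all such weights if and only if
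$$E|\varepsilon_1|^p<\infty\quad\text{and}\quad x^p(\log x)^{p/2-1}\,\mathbb P(|\varepsilon_1|>x)\to0,\qquad p=\frac4{2-a}.$$
For weights that change gradually with the sample size, we obtain a strong invariance principle. For local polynomial estimators with a regular design and no oversmoothing, we deduce an integral test and a law of the iterated logarithm. The moment condition for the latter is necessary in the i.i.d. case.

*2020 Mathematics Subject Classification.* Primary 60F15; Secondary 60F17, 62G08.

*Keywords.* Integrated square error; martingale differences; quadratic forms; law of the iterated logarithm; strong invariance principle.

## 1. Introduction

Suppose that an unknown function $f\in L^2[0,1]$ is observed at fixed points through
$$Y_{n,i}=f(x_{n,i})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\varepsilon_1,\varepsilon_2,\dots$ is one sequence of centered errors. Nonrandom weights $W_{n,i}\in L^2[0,1]$ define a linear estimator and its integrated square error,
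$$\hat f_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_{n,i},\qquad I_n=\int_0^1(\hat f_n(x)-f(x))^2dx.\tag{1.2}$$

The central limit theory of the ISE was developed for kernel estimators by Hall [7, 8], and for general weights with i.i.d. errors by Ioannides [11]. Miao, Ye and Zhang [16] considered martingale errors with moments of an order between two and four. They also addressed the almost sure convergence $I_n-EI_n\to0$, without a rate. For the possible weak limits of quadratic forms in independent variables, see [2, 10].

Less is known about the sample path $(I_n)$. Giné and Mason [6] proved the law of the iterated logarithm (LIL) for the ISE of a kernel density estimator based on i.i.d. data. For independent variables, Mikosch [17] proved a functional LIL for quadratic forms, and Lai and Wei [14] proved an LIL for linear forms whose coefficients change with $n$ in a controlled way. For general weights no single almost sure rate can be correct: we shall see that the standardized ISE can grow like $\sqrt{2\log\log n}$ or like $\sqrt{2\log n}$.

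The purpose of this paper is to give an almost sure theory that covers general weights. We assume nonrandom conditional variances, a polynomially decreasing bandwidth, and size conditions on the weights at each separate $n$. Under two conditions on the tails of the errors, we show that the standardized ISE obeys the same almost sure limit laws, within a wide class, as an explicit Gaussian sequence. For i.i.d. errors both conditions are necessary. The theorem cannot come from a strong approximation, since it covers cases in which none exists. When the weights change gradually with $n$, we construct such an approximation.

As an example, take the local linear estimator of a twice continuously differentiable function, with a regular design, bandwidth $n^{-1/5}$ and i.i.d. errors of finite variance. Its ISE satisfies the LIL if and only if
$$E\,|\varepsilon_1|^{20/9}(\mathrm{LL}|\varepsilon_1|)^{-5/9}<\infty,\qquad \mathrm{LL}\,x:=\log\log(x\vee e^e).$$

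Section 2 contains the statements and Section 3 the proofs. The letters $C,c$ stand for positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The index $n$ is often dropped. Conditions on the weights are required only for large $n$, and the finitely many other values of $n$ are ignored.

## 2. Main results

Put
$$k_{n,i,j}=\int_0^1W_{n,i}W_{n,j}\,dx,\qquad d_{n,i}=\int_0^1W_{n,i}\,(E\hat f_n-f)\,dx,\qquad \Gamma_n=(k_{n,i,j})_{i,j\le n},$$
$$Q_n=2\sum_{1\le j<i\le n}k_{i,j}\varepsilon_i\varepsilon_j+2\sum_{i=1}^nd_i\varepsilon_i,\qquad s_n^2=EQ_n^2,\qquad Z_n=\frac{I_n-EI_n}{s_n}.$$
Let $(G_n)$ be a centered Gaussian sequence with the covariance of $(Q_n/s_n)$. Our standing assumptions are the following.

**(A)** $(\varepsilon_i,\mathcal F_i)$ is a martingale difference sequence with $E(\varepsilon_i^2|\mathcal F_{i-1})=\sigma_i^2$, where the $\sigma_i$ are constants and $c\le\sigma_i\le C$. There is a random variable $X\ge0$ such that $\mathbb P(|\varepsilon_i|>x|\mathcal F_{i-1})\le\mathbb P(X>x)$ a.s. for all $i$ and $x$. For i.i.d. errors we always take $X=|\varepsilon_1|$.

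**(B)** The bandwidth $h=h_n>0$ satisfies $n(h_{n+1}/h_n-1)\to-a$, where $0<a<1$. We set $p=4/(2-a)\in(2,4)$.

**(C)** We have $s_n>0$ and
$$\max_ik_{i,i}\le\frac{Cs_n}{n\sqrt h},\qquad\|\Gamma_n\|\le Cs_n\sqrt h,\qquad\max_i|d_i|\le\frac{Cs_n}{\sqrt n}.$$

The accuracy of our approximations is a slowly varying sequence $\lambda_n>0$, which may be chosen freely. With $c_n=\lambda_nn\sqrt{h_n}$, the tail conditions are

**(M1)** $\sum_n\mathbb P(X^2>c_n)<\infty$;

**(M2)** $n\,\mathbb P(X^2>c_n/\log n)=o(\log n)$.

Some statements also use regularity in $n$. In the next two conditions $\gamma>0$ is a constant, $n/2\le m<n$, and $\delta=(n-m)/n$.

**(R1)** $E(G_n-G_m)^2\le C\delta^\gamma$.

**(R2)** $\max_{i\le m}|k_{n,i,i}/s_n-k_{m,i,i}/s_m|\le C\delta^\gamma/(n\sqrt h)$.

**Remark 2.1.** Suppose that
$$|W_i|\le\frac C{nh},\qquad\sum_i|W_i|\le C,\qquad\int_0^1|W_i|\,dx\le\frac Cn,\qquad|E\hat f_n-f|\le\frac C{\sqrt{nh}}.$$
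Then $|k_{i,j}|\le C/(n^2h)$, $\|\Gamma_n\|\le\max_i\sum_j|k_{i,j}|\le C/n$ and $|d_i|\le Cn^{-3/2}h^{-1/2}$. Hence $s_n\le C/(n\sqrt h)$, and (C) holds as soon as $s_n\ge c/(n\sqrt h)$.

Fix $\nu\in(0,1)$. A sequence of functionals $F_n(z)$ is called *admissible* if $F_n$ is built from the coordinates $z_m$, $n^\nu\le m\le n$, by the following operations, nested to a depth that is bounded in $n$:

1. applying a function of at most $C$ arguments with Lipschitz constant at most $C$;
2. taking the maximum, the minimum or a convex combination of at most $n^C$ arguments.

The operations may otherwise depend on $n$ in any way. We write $Z/\lambda$ for the sequence $(Z_m/\lambda_m)$.

**Theorem 2.2.** *Assume (A)–(C), (M1), and at least one of (M2) and (R2). For every admissible sequence $(F_n)$ there is a constant $F_*\in[-\infty,\infty]$ such that*
$$\limsup_{n\to\infty}F_n(Z/\lambda)=F_*=\limsup_{n\to\infty}F_n(G/\lambda)\quad a.s.\tag{2.1}$$

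**Theorem 2.3.** *Under the assumptions of Theorem 2.2 and (R1), the sequence $(G_n)$ can be defined on an extension of the probability space so that*
$$Z_n-G_n=o(\lambda_n)\quad a.s.\tag{2.2}$$

The next theorem shows that the tail conditions are exact, and that (R1) cannot be omitted from Theorem 2.3.

**Theorem 2.4.** *Assume (A) and (B), let the errors be i.i.d., and let $f=0$.*

*(i) If (2.1) holds for all admissible $(F_n)$ and all weights satisfying (C) and (R1), then (M1) and (M2) hold. The same is true if (2.2) can be achieved for all such weights.*

*(ii) Let $\mathbb P(\varepsilon_1=\pm1)=1/2$. There are weights satisfying (C) for which $\limsup Z_n/\sqrt{2\log n}=1$ a.s., and for which every coupling of $(Z_n)$ and $(G_n)$ has $\limsup|Z_n-G_n|\ge1/100$ a.s.*

**Corollary 2.5.** *Let the assumptions of Theorem 2.2 hold with $\lambda_n=\sqrt{\mathrm{LL}\,n}$. Then, for either sign,*
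$$\limsup_{n\to\infty}\frac{\pm(I_n-EI_n)}{s_n\sqrt{2\log\log n}}\ge1,\qquad\limsup_{n\to\infty}\frac{|I_n-EI_n|}{s_n\sqrt{2\log n}}\le1\quad a.s.$$
*Under (R1), the first inequality is an equality.*

We now specialize to the local polynomial estimator of degree $\ell\ge0$. Let $K$ be a Lipschitz function, positive on $(-1,1)$ and zero elsewhere. Let $u(t)=(1,t,\dots,t^\ell)^\top$ and
$$W_{n,i}(x)=\frac1{nh}u(0)^\top\Lambda_n(x)^{-1}(uK)\Big(\frac{x_i-x}h\Big),\qquad\Lambda_n(x)=\frac1{nh}\sum_{i=1}^n(uu^\top K)\Big(\frac{x_i-x}h\Big).$$

**(D)** The function $f$ is Hölder of order $\beta\le\ell+1$, and $nh^{2\beta+1}=O(1)$. The design is a single sequence $x_{n,i}=x_i\in[0,1]$ with two properties.

- For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, every subinterval of $[0,1]$ of length $\eta h_n$ contains at least $c_\eta nh_n$ of $x_1,\dots,x_n$.
- For $0\le m<n$, every interval of length $h_n$ contains at most $C((n-m)h_n+\log n)$ of $x_{m+1},\dots,x_n$.

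By Bernstein's inequality and the Borel–Cantelli lemma, almost every i.i.d. sequence from a density bounded above and away from zero has both properties.

**Theorem 2.6.** *Consider the local polynomial estimator with $h_n=cn^{-a}$, $0<a<1$, under (A) and (D).*

*(i) If $EX^p(\mathrm{LL}X)^{-p/4}<\infty$, then*
$$\limsup_{n\to\infty}\frac{\pm(I_n-EI_n)}{s_n\sqrt{2\log\log n}}=1\quad a.s.$$

*(ii) If $EX^p<\infty$, there is a coupling with $Z_n-G_n\to0$ a.s.*

*(iii) If $EX^p(\mathrm{LL}X)^{p/4}<\infty$, and $\varphi_n>0$ is nondecreasing with $\varphi_n^2\asymp\mathrm{LL}\,n$, then*
$$\mathbb P(I_n-EI_n>s_n\varphi_n\ \text{i.o.})=0\ \text{or}\ 1\quad\text{according as}\quad\sum_n\frac{\varphi_n}ne^{-\varphi_n^2/2}<\infty\ \text{or}\ =\infty.$$

*For i.i.d. errors, the moment conditions in (i) and (ii) are also necessary.*

**Remark 2.7.** Admissible functionals include the excess $z_n-\varphi_n/\lambda_n$ over an arbitrary boundary, weighted running maxima, the uniform distance from a given curve, and logarithmic averages. Since $-F_n$ is admissible with $F_n$, lower limits are covered too.

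Under (M1) and (M2), Theorem 2.2 also holds jointly for up to $n^C$ estimators at each sample size, provided that they satisfy (C) uniformly. It then applies to the largest standardized deviation in such a family, which bounds that of any member selected from the data.

**Remark 2.8.** For $h=n^{-a}$ and $\lambda_n=1$, conditions (M1) and (M2) read
$$EX^p<\infty,\qquad x^p(\log x)^{p/2-1}\mathbb P(X>x)\to0.$$
Neither implies the other. The tail $x^{-p}/\log x$ satisfies only the second. A law with atoms of mass $k^{-2}t_k^{-p}$ at $t_k=\exp(e^k)$ satisfies only the first. Bounded conditional moments of any order above $p$ give both, for every choice of $\lambda_n$.

**Remark 2.9.** We do not use the weight conditions of [16]. Its conditions D(i) and D(ii) imply $n^2h^3\sum_{j<i}k_{i,j}^2\le C$, whereas D(vi) requires this quantity to diverge. Also, [16] allows a triangular array of errors. We use one sequence, because our results concern the joint law of all the $I_n$.

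## 3. Proofs of main results

Put $\varepsilon_0=\sigma_0=1$. Define $l_{n,i,j}=2k_{n,i,j}/s_n$ for $1\le j<i\le n$, $l_{n,i,0}=2d_{n,i}/s_n$ for $1\le i\le n$, and $l_{n,i,j}=0$ otherwise. For a sequence $y=(y_j)_{j\ge0}$ let
$$M_{n,i}(y)=\sum_{j=0}^{i-1}l_{n,i,j}y_j,\qquad P_n(y)=\sum_{i=1}^ny_iM_{n,i}(y).$$
Expanding the square in (1.2) gives
$$Z_n=D_n+P_n(\varepsilon),\qquad D_n=\frac1{s_n}\sum_{i=1}^nk_{i,i}(\varepsilon_i^2-\sigma_i^2).\tag{3.1}$$
By (A), the products $\varepsilon_i\varepsilon_j$, $0\le j<i$, are orthogonal. We may therefore take
$$G_n=\sum_{0\le j<i\le n}l_{n,i,j}\sigma_i\sigma_jg_{i,j},\tag{3.2}$$
with independent standard normal variables $g_{i,j}$.

Since $\Gamma_n$ is positive semidefinite, $k_{i,j}^2\le k_{i,i}k_{j,j}$ and $\sum_jk_{i,j}^2\le\|\Gamma_n\|k_{i,i}$. The strictly lower triangular part of $\Gamma_n$ splits dyadically into $\lceil\log_2n\rceil$ matrices, each made of blocks with disjoint rows and columns. Each of these has norm at most $\|\Gamma_n\|$. Thus (C) gives, for $i,j\ge1$ and $L_n=(l_{n,i,j})_{i,j\ge1}$,
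$$|l_{n,i,j}|\le\frac{C\lambda_n}{c_n},\qquad\sum_{j'\ge0}l_{n,i,j'}^2+\sum_{i'}l_{n,i',j}^2\le\frac Cn,\qquad\|L_n\|\le Cn^{-a/3}.\tag{3.3}$$

For martingale differences $\Delta_i$ and $q\ge2$ we use the inequalities of Burkholder and Rosenthal [9, Chapter 2]:
$$\Big\|\sum_i\Delta_i\Big\|_q^2\le C_q\sum_i\|\Delta_i\|_q^2,\tag{3.4}$$
$$E\max_m\Big|\sum_{i\le m}\Delta_i\Big|^q\le C_qE\Big(\sum_iE(\Delta_i^2|\mathcal F_{i-1})\Big)^{q/2}+C_q\sum_iE|\Delta_i|^q.\tag{3.5}$$
We also need a version of Bennett's inequality.

**Proposition 3.1.** *Let $\Delta_i$ be finitely many square integrable martingale differences in a Euclidean space, and let $x,y,v>0$. Put*
$$\mathcal A=\Big\{\max_i|\Delta_i|\le y,\ \sum_iE(|\Delta_i|^2|\mathcal F_{i-1})\le v\Big\}.$$
*Then*
$$\mathbb P\Big(\Big|\sum_i\Delta_i\Big|\ge x+\frac vy,\ \mathcal A\Big)\le2\Big(\frac{ev}{2xy}\Big)^{x/(2y)}.$$
*In particular, if $v\le y^2n^{-c}$, then for each $b>0$ there is $C=C(b,c)$ such that*
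$$\mathbb P\Big(\Big|\sum_i\Delta_i\Big|\ge Cy,\ \mathcal A\Big)\le2n^{-b}.\tag{3.6}$$

*Proof.* Pinelis [19, Theorem 3.4] gives the stated bound for the event $|\sum\Delta_i|\ge x$, when the differences are a.s. bounded by $2y$ and their conditional second moments a.s. sum to at most $v$. Stop our sequence before that sum exceeds $v$, discard the differences larger than $y$, and center conditionally. The centering terms have total norm at most $v/y$, and on $\mathcal A$ nothing is stopped or discarded. □

We begin with the diagonal term. A logarithmic effect like the one behind (M2) appears in Cuzick's strong law for arbitrarily weighted sums [5].

**Lemma 3.2.** *Under the assumptions of Theorem 2.2, $EX^r<\infty$ for all $r<p$, and*
$$\max_{i\le n}\varepsilon_i^2=o(c_n),\qquad D_n=o(\lambda_n)\quad a.s.$$

*Proof.* Let $H(x)=\mathbb P(X^2>x)$, and let $N$ run through the powers of $2$. We have $c_{2N}/c_N\to2^{2/p}\in(\sqrt2,2)$. So (M1) gives $\sum_NNH(\eta c_N)<\infty$ for every $\eta>0$, which proves the first two assertions.

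Put $\pi_j=2^jH(c_{2^j})$ and
$$v_N=\frac N{c_N^2}\int_0^{c_N}2xH(x)\,dx,\qquad w_N=\frac N{c_N}\int_{c_N}^\infty H(x)\,dx.$$
Splitting the integrals at the points $c_{2^j}$, we get
$$v_{2^k}+w_{2^k}\le C2^{-ck}+C\sum_j2^{-c|j-k|}\pi_j.\tag{3.7}$$
Hence $\sum_N(v_N+w_N)<\infty$.

For $N\le n\le2N$ put $\alpha_{n,i}=N\sqrt{h_N}\,k_{n,i,i}/s_n\in[0,C]$. Let $y_i=\varepsilon_i^2\wedge c_N$, and let a bar denote centering given $\mathcal F_{i-1}$. Almost surely, for large $N$, we have $y_i=\varepsilon_i^2$ for all $i\le2N$. Moreover,
$$\sum_{i\le2N}|\sigma_i^2-E(y_i|\mathcal F_{i-1})|\le2w_Nc_N,\qquad\sum_{i\le2N}E(y_i^2|\mathcal F_{i-1})\le2v_Nc_N^2.$$
It is therefore enough to show that
$$\max_{N\le n\le2N}\Big|\sum_{i\le n}\alpha_{n,i}\bar y_i\Big|=o(c_N)\quad a.s.\tag{3.8}$$

*Suppose that (R2) holds.* Set $\alpha_{n,i}=\alpha_{i,i}$ for $n<i\le2N$. Then $|\alpha_{n,i}-\alpha_{m,i}|\le C(|n-m|/N)^\gamma$ for all $i\le2N$ and $m,n\in[N,2N]$. Let $T_n$ be the vector $(\sum_{i\le j}\alpha_{n,i}\bar y_i)_{j\le2N}$. By (3.5),
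$$E|T_N|_\infty^q\le Cv_Nc_N^q,\qquad E|T_n-T_m|_\infty^q\le Cv_Nc_N^q(|n-m|/N)^{q\gamma}.$$
Take $q>\max(2,1/\gamma)$. Dyadic chaining gives $E\max_n|T_n|_\infty^q\le Cv_Nc_N^q$, and (3.8) follows from $\sum v_N<\infty$.

*Suppose that (M2) holds.* Put $u=c_N/\log N$. The computation (3.7), with the points $c_{2^j}/\log2^j$ in place of $c_{2^j}$, gives
$$NE(X^2\wedge u)^2=o(u^2\log N),\qquad NE(X^2-u)_+=o(c_N).$$
Write $y_i=y_i'+y_i''$ with $y_i'=\varepsilon_i^2\wedge u$. Since $y_i''\ge0$, its contribution to (3.8) is at most
$$C\Big|\sum_{i\le2N}\bar y_i''\Big|+CNE(X^2-u)_+.$$
This bound does not involve the weights. It is $o(c_N)$ a.s., because the sum has variance at most $2v_Nc_N^2$.

To $\sum_{i\le n}\alpha_{n,i}\bar y_i'$ apply Proposition 3.1 with $y=Cu$, $v=o(u^2\log N)$ and $x=\eta c_N$. The probability that its modulus exceeds $2\eta c_N$ is at most $2(o(1))^{c\eta\log N}$, which is smaller than every power of $1/N$. A union bound over $n$ proves (3.8). □

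In the off-diagonal term the errors can be truncated at an arbitrarily small power.

**Lemma 3.3.** *Let the assumptions of Theorem 2.2 hold, and let $0<\tau<1/4$. On an extended filtered space there are martingale differences $\xi_i$ such that $|\xi_i|\le Ci^\tau$, $E(\xi_i^2|\mathcal F_{i-1})=\sigma_i^2$ and, with $\xi_0=1$,*
$$P_n(\varepsilon)-P_n(\xi)=o(\lambda_n)\quad a.s.$$

*Proof.* Adjoin independent symmetric signs $\theta_i$ to the filtration. Put $\varepsilon_i'=\varepsilon_i1(|\varepsilon_i|\le i^\tau)$ and
$$\xi_i=\varepsilon_i'-E(\varepsilon_i'|\mathcal F_{i-1})+\theta_i\big(\sigma_i^2-\operatorname{Var}(\varepsilon_i'|\mathcal F_{i-1})\big)^{1/2}.$$
These variables have the required bound and conditional variance. Let $\zeta=\varepsilon-\xi$, so that $\zeta_0=0$. Since $X$ has a moment of order above $2$, there is $\kappa\in(0,a/2)$ with
$$E(\zeta_i^2|\mathcal F_{i-1})\le3EX^21(X>i^\tau)\le Ci^{-\kappa}.$$
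The quantity to be estimated is the martingale sum
$$P_n(\varepsilon)-P_n(\xi)=\sum_{i=1}^n\big(\zeta_iM_{n,i}(\varepsilon)+\xi_iM_{n,i}(\zeta)\big).\tag{3.9}$$

Fix $\eta\in(0,1)$ and $b>1$. By Lemma 3.2, the event
$$\Omega_n=\Big\{\max_{i\le n}(|\varepsilon_i|+|\xi_i|)\le\eta\sqrt{c_n}\Big\}$$
a.s. occurs for all large $n$. We apply (3.6) three times. For large $n$, each conclusion holds on $\Omega_n$ outside a set of probability $O(n^{-b})$, with constants that do not depend on $\eta$.

First consider $M_{n,i}(\varepsilon)-l_{n,i,0}$ and $M_{n,i}(\zeta)$. By (3.3), their increments are at most $y=C\eta\lambda_nc_n^{-1/2}$ on $\Omega_n$, and their conditional variances sum to at most $v=C/n$. Here $v/y^2=n^{-a/2+o(1)}$, and also $|l_{n,i,0}|\le y$. With a union bound over $i$, we obtain
$$\max_{i\le n}\big(|M_{n,i}(\varepsilon)|+|M_{n,i}(\zeta)|\big)\le C\eta\lambda_nc_n^{-1/2}.\tag{3.10}$$

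Next consider the vector martingale sums
$$\sum_{j\ge1}\varepsilon_j\,(i^{-\kappa/2}l_{n,i,j})_{i\le n},\qquad\sum_{j\ge1}\zeta_j\,(l_{n,i,j})_{i\le n}.$$
By (3.3), their conditional second moments sum to at most $Cn^{-\kappa}$. On $\Omega_n$ their increments are at most $C\sqrt{c_n/n}\le n^{-\kappa/3}$. Take $y=n^{-\kappa/3}$ and note that $\sum_ii^{-\kappa}l_{n,i,0}^2\le Cn^{-\kappa}$. This gives
$$\sum_{i\le n}\big(i^{-\kappa}M_{n,i}(\varepsilon)^2+M_{n,i}(\zeta)^2\big)\le Cn^{-2\kappa/3}.\tag{3.11}$$

Finally, suppose that $\Omega_n$, (3.10) and (3.11) hold. Then the increments in (3.9) are at most $C\eta^2\lambda_n$, and their conditional variances sum to at most $Cn^{-2\kappa/3}$. Since $\lambda_n=n^{o(1)}$, (3.6) bounds the modulus of (3.9) by $C\eta^2\lambda_n$. Apply the Borel–Cantelli lemma and let $\eta\to0$. □

The next lemma compares $S_n:=P_n(\xi)$ with $G_n$ at all large sample sizes simultaneously. Put
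$$A=\lceil6/a\rceil,\qquad\rho=\frac1{30A}.$$
For a smooth function $\Psi$ of finitely many coordinates $z_n$, define
$$[\Psi]_r(z)=\sum_{n_1,\dots,n_r}(n_1\cdots n_r)^{-\rho}\,|\partial_{n_1}\cdots\partial_{n_r}\Psi(z)|.$$

**Lemma 3.4.** *Let $\tau\le\rho$. Suppose that $\Psi\in C^3$ depends on finitely many coordinates $z_n$, all with $n\ge N$, and that $[\Psi]_2,[\Psi]_3\le1$ everywhere. Then*
$$|E\Psi(S)-E\Psi(G)|\le CN^{-\rho},$$
*where $C$ does not depend on $\Psi$ or $N$.*

*Proof.* Take the $g_{i,j}$ independent of the filtration. Cut time into the blocks $J_k=((k-1)^A,k^A]$, and put
$$U_{k,n}=\sum_{i\in J_k}\xi_iM_{n,i}(\xi),\qquad V_{k,n}=\sum_{i\in J_k}\sum_{j<i}l_{n,i,j}\sigma_i\sigma_jg_{i,j}.$$
These vanish unless $n>(k-1)^A$, and then $J_k$ has at most $Cn^{1-30\rho}$ elements. By (3.3) and (3.4), $\|M_{n,i}(\xi)\|_q\le C_qn^{\tau-1/2}$. A second use of (3.4) gives
$$\|U_{k,n}\|_q+\|V_{k,n}\|_q\le C_qn^{2\tau-15\rho}\le C_qn^{-13\rho}.\tag{3.12}$$

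For $m\le n$ let
$$\Xi_{k,m,n}=E(U_{k,m}U_{k,n}|\mathcal F_{(k-1)^A})-EV_{k,m}V_{k,n}.$$
This is the conditional expectation of $R-ER$, where
$$R=\sum_{i\in J_k,\,i\le m}\sigma_i^2M_{m,i}(\xi)M_{n,i}(\xi)=\sum_{j,j'\ge0}r_{j,j'}\xi_j\xi_{j'},\qquad r_{j,j'}=\sum_{i\in J_k,\,i\le m}\sigma_i^2l_{m,i,j}l_{n,i,j'}.$$
By (3.3),
$$\sum_{j\ge0,\,j'\ge1}r_{j,j'}^2\le C\|L_n\|^2,\qquad\sum_{j\ge1}r_{j,0}^2\le C\|L_m\|^2\frac mn,$$
and both bounds are at most $Cn^{-2a/3}$. Now
$$R-ER=\sum_{j\ge1}\Big(r_{j,j}(\xi_j^2-\sigma_j^2)+\xi_j\sum_{j'<j}(r_{j,j'}+r_{j',j})\xi_{j'}\Big)$$
is a martingale sum. Two applications of (3.4) yield
$$\|\Xi_{k,m,n}\|_q\le C_qn^{2\tau-a/3}\le C_qn^{-58\rho}.\tag{3.13}$$

We replace the blocks one at a time, as in Lindeberg's method. Expand $\Psi$ to second order about $H_k=\sum_{j<k}U_j+\sum_{j>k}V_j$. The first order terms have mean zero, so
$$|E\Psi(H_k+U_k)-E\Psi(H_k+V_k)|\le E\sup_{m\le n}n^{2\rho}|\Xi_{k,m,n}|+E\sup_nn^{3\rho}\big(|U_{k,n}|^3+|V_{k,n}|^3\big).$$
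The suprema run over indices at least $N_k=\max\{N,(k-1)^A+1\}$. Bound each supremum by an $\ell^q$ norm with $q\ge3/\rho$. By (3.12) and (3.13), the right side is at most $CN_k^{-35\rho}$. Since $34\rho A>1$, the sum over $k$ is at most $CN^{-\rho}$. □

The following lemma gives the necessity of (M1). Its last occurrence argument is that of Baum, Katz and Stratton [1].

**Lemma 3.5.** *Assume (A)–(C), with i.i.d. errors and $k_{n,n,n}\ge cs_n/(n\sqrt h)$. Let $T_n$ be a function of $\varepsilon_1,\dots,\varepsilon_{n-1}$. If $\limsup|Z_n-T_n|/\lambda_n<\infty$ a.s., then (M1) holds.*

*Proof.* Write $Z_n-T_n=\alpha_n\varepsilon_n^2+M_n\varepsilon_n+R_n$. Here $\alpha_n\asymp\lambda_n/c_n$, the variables $M_n,R_n$ depend only on $\varepsilon_1,\dots,\varepsilon_{n-1}$, and $EM_n^2\le C/n$. The first two terms are $o(\lambda_n)$ in probability, so $R_n/\lambda_n$ is tight. For some $t_0$ and all large $n$, the event
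$$A_n=\{|R_n|\le t_0\lambda_n,\ |M_n|\le\lambda_nc_n^{-1/2}\}$$
therefore has probability at least $1/2$.

Suppose that (M1) fails, and fix $t$. By regular variation, the independent events $E_n=\{\varepsilon_n^2>tc_n\}$ occur infinitely often a.s. The event $A_n$ is independent of $(E_j)_{j\ge n}$. Decomposing according to the last $E_n$ that occurs gives, for large $N$,
$$\mathbb P\Big(\bigcup_{n=N}^{N'}(A_n\cap E_n)\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{n=N}^{N'}E_n\Big).$$
Hence $\mathbb P(A_n\cap E_n\text{ i.o.})\ge1/2$. For large $t$ we have $Z_n-T_n\ge ct\lambda_n$ on $A_n\cap E_n$. Letting $t\to\infty$ contradicts the hypothesis. □

**Lemma 3.6.** *Under (A), (B) and (D), the local polynomial weights satisfy (C), (R2), and (R1) with $\gamma=1$. Moreover, $s_n\asymp1/(n\sqrt h)$, and for all $i\le n$,*
$$k_{i,i}\ge\frac{cs_n}{n\sqrt h},\qquad\sum_{j\ne i}k_{i,j}^2\ge\frac{cs_n^2}n.\tag{3.14}$$

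*Proof.* Within distance $h/2$ of any $x$ there are $\ell+1$ subintervals of $[0,1]$ whose lengths and mutual distances are at least $ch$. Each contains at least $cnh$ design points. The Vandermonde determinant and the upper bound in (D) then give $cI\le\Lambda_n(x)\le CI$. Hence
$$|W_i(x)|\le\frac C{nh}1(|x-x_i|\le h).$$
The weights reproduce polynomials of degree $\ell$. So the bias is $\mu_n(x)=\sum_iW_{n,i}(x)r_x(x_i)$, where $r_x$ is the Taylor remainder of $f$ at $x$, and $|\mu_n|\le Ch^\beta\le C(nh)^{-1/2}$.

Further, $\sum_{i,j}k_{i,j}=1$, $\sum_ik_{i,i}\to0$, and at most $Cn^2h$ of the $k_{i,j}$ are nonzero. The Cauchy–Schwarz inequality gives $s_n^2\ge c/(n^2h)$. Remark 2.1 now yields (C) and the order of $s_n$.

We have $W_i(x_i)\ge c/(nh)$, and $W_i$ has Lipschitz constant at most $C/(nh^2)$. Thus $k_{i,i}\ge c/(n^2h)$. Also $|W_i-W_j|\le C|x_i-x_j|/(nh^2)$. So $k_{i,j}\ge k_{i,i}/2$ when $|x_i-x_j|\le\eta h$, for a small fixed $\eta$. There are at least $cnh$ such $j$, which proves (3.14).

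Let $n/2\le m<n$ and $\delta=(n-m)/n$, and put
$$\chi(x)=\frac1{nh}\#\{m<j\le n:|x_j-x|\le h\}.$$
Then $\int\chi\le2\delta$ and $\chi\le C(\delta+\log n/(nh))\le C\delta^{(1-a)/2}$. Since $|h_m/h_n-1|\le C\delta$, we have $\|\Lambda_n(x)-\Lambda_m(x)\|\le C(\delta+\chi(x))$. Therefore
$$|W_{n,i}(x)-W_{m,i}(x)|\le\frac{C(\delta+\chi(x))}{nh}1(|x-x_i|\le Ch),\qquad i\le m.\tag{3.15}$$
Set $W_{m,i}=0$ for $i>m$. From (3.15), and from the Cauchy–Schwarz inequality in the formula for the bias,
$$\sum_{i\le n}\int(W_{n,i}-W_{m,i})^2dx+\int(\mu_n-\mu_m)^2dx\le\frac{C\delta}{nh}.$$
The maps $y\mapsto\sum_iy_iW_{n,i}$ into $L^2[0,1]$ have norm at most $Cn^{-1/2}$. Each weight has support of length at most $Ch$, and $|\mu_m|\le C(nh)^{-1/2}$. It follows that
$$\|\Gamma_n-\Gamma_m\|_F^2+\sum_i(d_{n,i}-d_{m,i})^2\le\frac{C\delta}{n^2h}.$$
Thus $|s_n-s_m|\le\|Q_n-Q_m\|_2\le Cs_n\sqrt\delta$, which gives (R1) with $\gamma=1$. Together with (3.15), it gives (R2) with $\gamma=(1-a)/2$. □

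In the next proof, maxima are smoothed as in Chatterjee [3] and Chernozhukov, Chetverikov and Kato [4]. Related approximations at a fixed sample size are given in [13] for quadratic forms, in [18] for min-max statistics, and in [20] for martingales.

*Proof of Theorem 2.2.* Take $\tau=\rho$. By Lemmas 3.2 and 3.3, $Z_n-S_n=o(\lambda_n)$ a.s. The $F_n$ are uniformly Lipschitz in the supremum norm and ignore the coordinates below $n^\nu$. So we may replace $Z$ by $S$.

Each fixed $g_{i,j}$ has coefficient $O(n^{-1/2})=o(\lambda_n)$ in $G_n$. By Kolmogorov's zero–one law, $\limsup F_n(G/\lambda)$ is a.s. equal to a constant $F_*$.

In the formula for $F_n$, mollify each Lipschitz function at scale $1/\log n$. Replace each $\max_jy_j$ by $t^{-1}\log\sum_je^{ty_j}$ with $t=\log^2n$, and treat minima likewise. Each replacement causes a uniform error $O(1/\log n)$. For each new operation, the absolute values of all partial derivatives of orders one to three sum to at most $C\log^4n$.

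The depth is bounded, so the resulting function $\tilde F_n$ satisfies $\sup|\tilde F_n-F_n|\to0$. By the chain rule, its derivative sums are at most $(\log n)^C$. For $x\in\mathbb R$ put
$$e_n(z)=\exp\{\log^2n\,(\tilde F_n(z/\lambda)-x)\}.$$
The quantity $\sup_{m\ge n^\nu}m^{-\rho}/\lambda_m$ is bounded by a negative power of $n$. Hence $[e_n]_r\le Ce_n$ for $r=1,2,3$ and large $n$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
$$\Psi=\psi\Big(\sum_{n=N}^{N'}e_n\Big).$$
Derivatives of $\Psi$ vanish unless $\sum e_n\le1$. So $[\Psi]_2,[\Psi]_3\le C$, uniformly in $N'$, and Lemma 3.4 gives
$$|E\Psi(S)-E\Psi(G)|\le CN^{-\nu\rho}.$$
Let $\eta>0$. Since $\sum_ne^{-\eta\log^2n/2}<\infty$, we have, for large $N$ and all $N'\geq N$,
$$1\Big\{\max_{N\le n\le N'}F_n(z/\lambda)\le x-\eta\Big\}\le\Psi(z)\le1\Big\{\max_{N\le n\le N'}F_n(z/\lambda)\le x+\eta\Big\}.$$
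Let $N'\to\infty$ and then $N\to\infty$. With $F=\limsup F_n(S/\lambda)$ we obtain
$$\mathbb P(F<x-\eta)\le1\{F_*\le x+\eta\},\qquad1\{F_*<x-\eta\}\le\mathbb P(F\le x+\eta).$$
As $x$ and $\eta$ are arbitrary, $F=F_*$ a.s.

The same proof covers the families in Remark 2.7, with (3.2) defining their Gaussian counterparts. In Lemma 3.3 and in the (M2) case of Lemma 3.2, the exceptional events that depend on the weights have probability $O(n^{-b})$ with $b$ arbitrary. In Lemma 3.4, a larger $q$ absorbs the additional $n^C$ indices. □

*Proof of Theorem 2.3.* Put $B=\lceil5/\rho\rceil$, $n_j=j^B$ and $\tau=\min\{\rho,\gamma/(8B)\}$. Let $\phi$ be a function on $\mathbb R^J$ that is $1$-Lipschitz for the metric $\sum_jj|x_j-y_j|$. Define
$$\Psi(z)=E\phi\big((z_{n_j}+j^{-3}g_j)_{j\le J}\big),$$
where the $g_j$ are independent standard normal variables. This smoothing changes $\phi$ by at most $\sum j^{-2}$. Putting one derivative on $\phi$ and the others on the normal density gives
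$$|\partial_{n_{j_1}}\cdots\partial_{n_{j_r}}\Psi|\le C(j_1\cdots j_r)^3,\qquad r\le3.$$
Since $\sum_jj^{3-B\rho}<\infty$, Lemma 3.4 shows that
$$\big|E\phi((S_{n_j})_{j\le J})-E\phi((G_{n_j})_{j\le J})\big|\le C,$$
uniformly in $J$ and $\phi$.

By Kantorovich–Rubinstein duality, for each $J$ there is a coupling with $E\sum_{j\le J}j|S_{n_j}-G_{n_j}|\le C$. Extend these to couplings of the whole sequences. They have fixed marginals, so they have a weak limit point. By lower semicontinuity and monotone convergence, the limit satisfies
$$E\sum_{j\ge1}j\,|S_{n_j}-G_{n_j}|\le C.$$
Sampling $G$ from its conditional law given $S$ realizes this coupling on an extension of the original space. Then $S_{n_j}-G_{n_j}=o(n_j^{-1/B})$ a.s.

For $n_j\le n<n_{j+1}$, condition (R1) and (3.2) give $\sum_{i,i'}(l_{n,i,i'}-l_{n_j,i,i'})^2\le Cn^{-\gamma/B}$. Two applications of (3.4) yield, for every $q\geq2$,
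$$\|S_n-S_{n_j}\|_q+\|G_n-G_{n_j}\|_q\le C_qn^{2\tau-\gamma/(2B)}\le C_qn^{-\gamma/(4B)}.$$
By the Borel–Cantelli lemma, $S_n-G_n=O(n^{-c})$ a.s. Lemmas 3.2 and 3.3 now give (2.2). □

*Proof of Theorem 2.4.* Fix local polynomial weights $W^0_{n,i}$ satisfying (D). This is possible for every $a$, because $f=0$ allows $\ell$ and $\beta$ to be arbitrarily large. A superscript $0$ refers to these weights.

(i) Under (R1), $G_n-G_{n-1}=o(\lambda_n)$ a.s. The functional $|z_n-z_{n-1}\lambda_{n-1}/\lambda_n|$ is admissible. So either hypothesis implies
$$Z_n-Z_{n-1}=o(\lambda_n)\quad a.s.\tag{3.16}$$
for all weights satisfying (C) and (R1). Apply this to $W^0$. Lemmas 3.5 and 3.6 give (M1).

Choose orthonormal functions $e_{n,1},\dots,e_{n,n}$ orthogonal to $W^0_{n,1},\dots,W^0_{n,n}$. For $\omega_{n,i}\in\{0,1\}$ put
$$W_{n,i}=W^0_{n,i}+\omega_{n,i}\Big(\frac{s_n}{n\sqrt h}\Big)^{1/2}e_{n,i}.$$
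Only the diagonal of $\Gamma_n$ changes, so $s_n$ and $G_n$ are unchanged. Since $nh\to\infty$, conditions (C) and (R1) still hold. Take $\omega_{n,i}=0$ for odd $n$. Applying (3.16) to both systems of weights, we find that
$$T_n:=\sum_{i\le n}\omega_{n,i}(\varepsilon_i^2-\sigma_1^2)=o(c_n)\quad a.s.\tag{3.17}$$
for every choice of the remaining $\omega_{n,i}$.

Suppose that (M2) fails. Then there are $\eta\in(0,1/2)$ and infinitely many $N$ with $N\mathbb P(\varepsilon_1^2>c_N/\log N)\ge2\eta\log N$. Along these $N$, with probability tending to one, there are $r=\lceil\eta\log N\rceil$ indices $i\le N$ with $\varepsilon_i^2>c_N/\log N$.

For even $n$ choose the $\omega_{n,i}$ as independent fair bits, and condition on such errors. If $N\le n\le2N$, switching the $r$ corresponding bits from all zeros to all ones increases $T_n$ by at least $\eta c_N/2$. Hence $|T_n|\ge\eta c_N/4$ with conditional probability at least $2^{-r}\ge N^{-1/2}/2$. These trials are conditionally independent over the even $n\in[N,2N]$, so one of them succeeds with probability tending to one.

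Thus $\limsup|T_n|/c_n>0$ a.s. under the joint law of the errors and the bits. By Fubini's theorem, some deterministic choice of the bits contradicts (3.17).

(ii) Take $W_{n,i}=\omega_{n,i}W^0_{n,i}$ with independent symmetric signs $\omega_{n,i}$. Condition (C) is preserved. Given the signs, for $m<n$,
$$EG_mG_n=\sum_{1\le j<i\le m}l^0_{m,i,j}l^0_{n,i,j}\,(\omega_{m,i}\omega_{n,i})(\omega_{m,j}\omega_{n,j}).$$
By (3.3) and (3.4), its $L^q$ norm with respect to the signs is at most $C_q/(n\sqrt h)$ for every $q\geq2$. Since $a<1$, we can fix the signs so that $\max_{m<n}|EG_mG_n|=o(n^{-1/2})$.

Slepian's inequality [15], applied against equicorrelated variables with arbitrarily small correlation, gives $\limsup G_n/\sqrt{2\log n}\ge1$. The Borel–Cantelli lemma gives the reverse bound. Theorem 2.2 transfers the equality to $Z_n$.

The covariance matrix $\Sigma$ of $(G_n)_{N<n\le2N}$ satisfies $\|\Sigma-I\|_F^2=o(N)$. For large $N$ it therefore has $k\ge N/2$ eigenvalues above $1/2$. The projection of the Gaussian vector on their eigenspaces has density at most $\pi^{-k/2}$. A ball of radius $\eta\sqrt N$ in $\mathbb R^k$ has volume at most $(4\pi e\eta^2)^{k/2}$.

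On the other hand, $(Z_n)_{N<n\le2N}$ takes at most $4^N$ values. So, for $\eta=1/100$ and any coupling,
$$\mathbb P\Big(\max_{N<n\le2N}|Z_n-G_n|\le\eta\Big)\le4^N(4e\eta^2)^{N/4}\le(3/4)^N.$$
The Borel–Cantelli lemma completes the proof. □

*Proof of Corollary 2.5.* By Theorem 2.2 and symmetry, it suffices to treat $G_n$ with the plus sign. The second inequality follows from the Borel–Cantelli lemma.

By (3.2) and (3.3), for $m<n$,
$$(EG_mG_n)^2\le\sum_{0\le j<i\le m}l_{n,i,j}^2\sigma_i^2\sigma_j^2\le\frac{Cm}n.\tag{3.18}$$
Along $n=R^k$, with $R$ a large integer, all correlations are at most $\eta=CR^{-1/2}$. Slepian's comparison with $\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_k$ gives $\limsup G_n/\sqrt{2\log\log n}\ge\sqrt{1-\eta}$. Now let $R\to\infty$.

Under (R1), Dudley's entropy bound gives $E\max_{N\le n\le2N}G_n\le C$. By Gaussian concentration [15],
$$\mathbb P\Big(\max_{N\le n\le2N}G_n>C+x\Big)\le e^{-x^2/2}.$$
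Summing over dyadic $N$ with $x=\sqrt{(2+\eta)\log\log N}$, for arbitrary $\eta>0$, gives the matching upper bound. □

*Proof of Theorem 2.6.* For $\lambda_n=(\mathrm{LL}\,n)^b$, condition (M1) is equivalent to $EX^p(\mathrm{LL}X)^{-bp/2}<\infty$. By Lemma 3.6, part (i) follows from Corollary 2.5, and part (ii) from Theorem 2.3 with $b=0$. For necessity, apply Lemma 3.5 with $b=1/2$ and $T_n=0$ in (i). In (ii), use $b=0$ and $T_n=Z_{n-1}$, noting that $G_n-G_{n-1}\to0$ a.s.

For (iii), Theorem 2.3 with $b=-1/2$ gives $Z_n-G_n=o(1/\varphi_n)$. Replacing $\varphi_n$ by $\varphi_n\pm1/\varphi_n$ does not affect the convergence of the series. It is therefore enough to prove the test for $G_n$. Let $w$ be a standard Brownian motion.

By (R1) with $\gamma=1$, we have $EG_mG_n\ge(m/n)^{C_1}$ when $1\le n/m\le1+c$, for suitable constants. Slepian's comparison with $w(n^{2C_1})/n^{C_1}$ gives, for $x\ge1$,
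$$\mathbb P\Big(\max_{N\le n\le(1+c)N}G_n>x\Big)\le Cxe^{-x^2/2}.$$
The Brownian bound used here follows from the reflection principle on $O(x^2)$ intervals whose endpoints have ratio $1+x^{-2}$. Summation over geometric blocks proves the convergent case.

By (3.14), the middle expression in (3.18) is also at most $1-c(n-m)/n$. Combining the two bounds, we get $EG_mG_n\le(m/n)^{c_1}$ for all large $m<n$, with some $c_1\in(0,1/2]$. Put $t_n=n^{2c_1}$. Slepian's inequality gives
$$\mathbb P(G_n\le\varphi_n\text{ for all }n\ge N)\le\mathbb P\big(w(t_n)\le\sqrt{t_n}\,\varphi_n\text{ for all }n\ge N\big).$$
Kolmogorov's test [12] states that, for nondecreasing $\phi$, a.s. $w(t)>\sqrt t\,\phi(t)$ at arbitrarily large times if $\int^\infty t^{-1}\phi(t)e^{-\phi(t)^2/2}dt=\infty$. When our series diverges, this applies to $\phi(t)=\varphi_n+1/\varphi_n$ on $[t_n,t_{n+1})$.

Since $t_{n+1}-t_n\le1$, the oscillation of $w$ on this interval is a.s. $O(\sqrt{\log n})=o(\sqrt{t_n}/\varphi_n)$. The probability on the right is therefore zero for every large $N$, which proves the divergent case. □

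## References

[1] L. E. Baum, M. Katz, H. H. Stratton, *Strong laws for ruled sums*, Ann. Math. Statist. **42** (1971), 625–629.

[2] B. B. Bhattacharya, S. Das, S. Mukherjee, S. Mukherjee, *Asymptotic distribution of random quadratic forms*, arXiv:2203.02850.

[3] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[4] V. Chernozhukov, D. Chetverikov, K. Kato, *Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors*, Ann. Statist. **41** (2013), 2786–2819.

[5] J. Cuzick, *A strong law for weighted sums of i.i.d. random variables*, J. Theoret. Probab. **8** (1995), 625–641.

[6] E. Giné, D. M. Mason, *The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator*, Bernoulli **10** (2004), 721–752.

[7] P. Hall, *Central limit theorem for integrated square error of multivariate nonparametric density estimators*, J. Multivariate Anal. **14** (1984), 1–16.

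[8] P. Hall, *Integrated square error properties of kernel estimators of regression functions*, Ann. Statist. **12** (1984), 241–260.

[9] P. Hall, C. C. Heyde, *Martingale Limit Theory and its Application*, Academic Press, New York, 1980.

[10] R. Herry, D. Malicet, G. Poly, *Limit distributions for polynomials with independent and identically distributed entries*, arXiv:2412.06749.

[11] D. A. Ioannides, *Integrated square error of nonparametric estimators of regression function: The fixed design case*, Statist. Probab. Lett. **15** (1992), 85–94.

[12] K. Itô, H. P. McKean, *Diffusion Processes and their Sample Paths*, Springer, Berlin, 1965.

[13] Y. Koike, *Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data*, Ann. Statist. **47** (2019), 1663–1687.

[14] T. L. Lai, C. Z. Wei, *A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models*, Ann. Probab. **10** (1982), 320–335.

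[15] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[16] Y. Miao, J. Ye, W. Zhang, *Integrated square error of nonparametric estimators of regression function*, Filomat **37** (2023), 9391–9400.

[17] T. Mikosch, *Functional limit theorems for random quadratic forms*, Stochastic Process. Appl. **37** (1991), 81–98.

[18] G. Peccati, N. Turchi, *The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices*, Stochastic Process. Appl. **158** (2023), 315–341.

[19] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994), 1679–1706.

[20] Z.-Y. Su, X. Sun, *Optimal high-dimensional martingale CLTs over rectangles*, arXiv:2611.27929.
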